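# Set-Valued Support Vector Machine with Optimal Dependence on the Number of Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A set-valued classifier should cover each of $k$ classes with a prescribed probability while reporting few wrong labels. Let $\theta=\sqrt{sr/n}$, where $n$ is the sample size, $r$ bounds the kernel and $s$ bounds the squared norm of the discriminant function. Wang and Qiao (2022) bounded the excess ambiguity of their set-valued support vector machine by $k^{3/2}\theta$, up to a logarithmic factor. We construct a classifier that meets all coverage requirements and, for balanced classes, has excess ambiguity of order $\theta/k+n^{-1/2}$. It needs no larger order of sample size and competes with a larger comparison class. For arbitrary class proportions we obtain the order $\theta$. When $sr\ge10k^3$, the order of norm needed to separate $k$ classes, we prove that $\theta/k$ is the minimax rate. We also find the exact rate $\sqrt k\,\theta$ for estimators confined to the norm ball, and the exact rate $k\theta$ when competitors need only satisfy the true coverage constraints.

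**KEYWORDS:** Angle-based classification; Class-specific coverage; Minimax rate; Set-valued classification; Transductive learning

## 1. Introduction

When a wrong decision is costly, a classifier can report a list of labels. The list is useful if it is short and usually contains the truth. Lei (2014) and Sadinle, Lei, and Wasserman (2019) formalized this goal as minimizing ambiguity subject to a bound on the noncoverage rate of each class. Lists matter most when there are many classes, so it is important to know how the statistical error depends on their number $k$.

Wang and Qiao (2022), hereafter WQ, introduced a set-valued support vector machine (SSVM) that avoids estimating class probabilities. Their main finite-sample result, Theorem 4, guarantees coverage and bounds the excess ambiguity by a quantity of order $k^{3/2}\theta\sqrt{\log k}$. The comparison is with functions that satisfy tightened hinge constraints.

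In this article, we show that the optimal factor is $k^{-1}$. Table 1 gives the orders for balanced classes and fixed error levels, in the range of Theorem 2. Each new entry comes with a matching lower bound.

**Table 1.** Order of the excess ambiguity.

| Estimator | Constraints on competitors | Order | Result |
|---|---|---|---|
| SSVM | Hinge, tightened | At most $k^{3/2}\theta\sqrt{\log k}$ | WQ |
| Best within the norm ball | Hinge, tightened | $\sqrt k\,\theta$ | Theorem 3 |
| Best overall | Hinge, tightened or not | $\theta/k$ | Theorem 2(a) |
| Best overall | True coverage, tightened by order $k\theta$ | $\theta/k$ | Theorem 2(b) |
| Best overall | True coverage, not tightened | $k\theta$ | Theorem 2(c) |

Earlier analyses of constrained classification rely on uniform convergence of both the objective and the constraints. These include Rigollet and Tong (2011) for Neyman–Pearson classification and Bai et al. (2022) for prediction sets. Z. Wang and Qiao (2023) learn each acceptance region separately and need no tightening of the comparison class. Their predictions may be empty, and their errors add over the classes. Kalan, Deng, and Hamidi (2026) find the minimax excess ambiguity for two classes and finite VC dimension, up to logarithms. Lei et al. (2019) study the dependence on $k$ of uniform bounds for ordinary multicategory machines. Theorem 3 shows that no refinement of such bounds can bring an estimator in the norm ball to the rate $\theta/k$.

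Section 2 recalls the setting and the result of WQ. Section 3 defines our classifier, Section 4 states the theorems, and Section 5 discusses limitations. All proofs appear in the Supplementary Materials below.

## 2. Background

We use the sampling model of WQ. There are $k\ge2$ classes, and the data consist of $n_j$ independent draws from the distribution $\mathsf P_j$ of class $j$. Put $n=\sum_jn_j$. A test pair $(X,Y)\sim\mathsf P$ has class probabilities $\pi_j=n_j/n$. Each $\mathsf P_j$ has a Lebesgue density on a Euclidean space, and $\mathsf E_j$ denotes expectation under $\mathsf P_j$.

A set-valued classifier $\phi$ assigns a nonempty set of labels to each input. Its noncoverage rates and ambiguity are

$$N_j(\phi)=\mathsf P_j\{j\notin\phi(X)\},\qquad \bar R(\phi)=\mathsf E\,|\phi(X)\setminus\{Y\}|.$$

The aim is to minimize $\bar R$ subject to $N_j\le\alpha_j$, for given $\alpha_j\in(0,1)$.

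Let $K$ be a measurable kernel with $K(x,x)\le r$ and separable reproducing kernel Hilbert space $\mathcal H_K$. Let $\mathcal H_K(s)$ consist of all $f=(f_1,\dots,f_{k-1})$ with $\sum_q\|f_q\|^2\le s$. Write

$$b=\sqrt{sr},\qquad\theta=b/\sqrt n,$$

and assume $b\ge1$. In the angle-based coding (Zhang and Liu 2014), the classes are represented by the unit vertices $w_1,\dots,w_k$ of a centered regular simplex. For a threshold $\varepsilon\ge0$, put

$$g_j=\langle f,w_j\rangle,\qquad u_j=g_j+\varepsilon,\qquad b_j(f)=\sqrt r\,\|g_j\|.$$

Since $\sum_jw_jw_j^T=\frac k{k-1}I$, we have

$$\sum_jg_j=0,\qquad |g_j|\le b_j(f)\le b,\qquad\sum_jb_j(f)^2\le2b^2.\tag{1}$$

Conversely, functions $g_j$ that sum to zero arise from $f=\frac{k-1}k\sum_jg_jw_j$, whose squared norm is $\frac{k-1}k\sum_j\|g_j\|^2$.

The pair $(f,\varepsilon)$ predicts $\{j:u_j(x)\ge0\}$. With $H(u)=(1-u)_+$ and $T=\min(1,H)$, its ambiguity is at most the T-ambiguity

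$$R_T(f,\varepsilon)=\mathsf E\sum_{j\ne Y}T(-u_j(X)).$$

Fix $\varepsilon$. Let $\mathcal F(\kappa)$ be the set of $f\in\mathcal H_K(s)$ with $\mathsf E_jH(u_j)\le\alpha_j-\kappa/\sqrt{n_j}$ for all $j$, and let $\widehat{\mathcal F}(\kappa)$ be its empirical version. The SSVM minimizes the empirical T-ambiguity over $\widehat{\mathcal F}(\kappa)$. Theorem 4 of WQ takes

$$\kappa=\{2\sqrt{\log(2k^2/\zeta)}+1\}\sqrt{sr(k-1)}$$

and states that, with probability at least $1-\zeta$,

$$\hat f\in\mathcal F(0),\qquad R_T(\hat f,\varepsilon)\le\inf_{f\in\mathcal F(2\kappa)}R_T(f,\varepsilon)+\frac{2k\kappa}{\sqrt n}.\tag{2}$$

For balanced classes, $\mathcal F(2\kappa)$ is empty unless $k\theta\sqrt{\log(k/\zeta)}\lesssim\min_j\alpha_j$.

For a vector $\Delta$ of tightenings, we use two benchmarks:

$$R_H(\Delta)=\inf\{R_T(f,\varepsilon):\mathsf E_jH(u_j)\le\alpha_j-\Delta_j\text{ for all }j\},$$

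$$R_0(\Delta)=\inf\{R_T(f,\varepsilon):\mathsf P_j(u_j<0)\le\alpha_j-\Delta_j\text{ for all }j\}.$$

Both infima range over $f\in\mathcal H_K(s)$ and all $\varepsilon\ge0$. The benchmark in (2) is at least $R_H(0)$, and $R_0(\Delta)\le R_H(\Delta)$. The value $R_0(0)$ is that of the Fisher-consistent program (12) of WQ, restricted to the ball.

## 3. Transductive Set-Valued Support Vector Machine

### 3.1. Formulation

We turn margins into acceptance probabilities. Write $[v]=\min(1,v_+)$ and define a *steep* and a *flat* link,

$$\chi_0(u)=[1+u]=T(-u),\qquad\chi_1(u)=[2u/k].$$

For $k\le3$, take $\chi_1=\chi_0$ but keep the two names distinct. A *candidate* is a triple $h=(f,\varepsilon,\chi)$, where $\chi$ is one of the links and $(f,\varepsilon)$ lies in a fixed countable dense subset of $\mathcal H_K(s)\times[0,\infty)$.

Probabilities are turned into sets by systematic sampling (Madow 1949). For $p\in[0,1]^k$ and $U$ uniform on $[0,1)$, let $\Gamma(p,U)$ contain the labels $j$ for which

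$$[p_1+\dots+p_{j-1},\ p_1+\dots+p_j)\quad\text{meets}\quad U+\mathbb Z.$$

If there are none, let $\Gamma(p,U)=\{1\}$. Label $j$ is included with probability at least $p_j$, and the expected size is $\max(1,\sum_jp_j)$. If $\sum_jp_j\ge1$, the inclusion probabilities equal $p_j$, and the size is the floor or the ceiling of $\sum_jp_j$.

### 3.2. Algorithm

Fix $\zeta\in(0,1)$ and set

$$\ell=\log(20/\zeta),\quad L=\log(20k/\zeta),\quad M=\lfloor n/6\rfloor,\quad\tau=3b\sqrt{\ell/M}.$$

Version I of the algorithm uses $\psi=0$, and Version II uses $\psi=300\theta$. The working levels are

$$\alpha_j'=\alpha_j-300\sqrt{L/n_j}-10\tau-\psi/\pi_j.$$

**Assumption 1.** For every $j$, $\alpha_j'\ge\alpha_j/2$.

This is a condition on the sample sizes and places no restriction on the $\mathsf P_j$.

**Algorithm 1.**

1. Draw $3M$ labels independently from $(\pi_j)$. Pair each with the next unused observation of its class, obtaining $Z_i=(X_i,Y_i)$. If a class runs out, always predict all labels. Let $S$ consist of the last $M$ pairs.

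2. For a candidate $h$, let $\hat\nu(h)$ be the average of $1-\chi(u_{Y_i}(X_i))$ over $S$. Let $\hat\nu_j(h)$ be the same average over class $j$ in $S$. Define
$$a_j(h)=\min\Big\{1,\frac{\alpha_j'}{\hat\nu_j(h)+300\,b_j(f)/\sqrt{n_j}}\Big\},$$
$$p_j^h(x)=1-a_j(h)\{1-\chi(u_j(x))\},\qquad e_h(x)=\Big(\sum_jp^h_j(x)-1\Big)_+.$$

3. For a finite multiset $W$ of inputs, let $e_W(h)$ be the average of $e_h$ over $W$. Put $\psi_h=\psi$ for steep candidates and $\psi_h=0$ for flat ones. Call $h$ *admissible* if $e_W(h)\ge2\psi_h$. Let $h_W$ be the first admissible candidate, in a fixed enumeration, that comes within $1/n$ of the infimum over admissible candidates of
$$J_W(h)=(1-4\tau)e_W(h)+\hat\nu(h)-\psi_h/4.$$

4. With $h=h_W$, draw $\Gamma(p^h(x),U)$. With probability
$$\omega_W=10\tau+\psi_h/e_W(h),$$
where $0/0=0$, thin this set to one uniformly chosen member. Call the result $\Gamma_W(x)$.

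5. With $W_t=\{X_1,\dots,X_t\}$, set
$$\hat p_j(x)=\frac1M\sum_{t=M+1}^{2M}\Pr\{j\in\Gamma_{W_{t-1}\cup\{x\}}(x)\},$$
where the probability refers to the draws in Step 4.

6. Cut the real line at the first coordinates of the inputs in $S$, and draw one independent uniform variable for each resulting interval. Let $U(x)$ be the variable for the interval containing the first coordinate of $x$. Return $\hat\phi(x)=\Gamma(\hat p(x),U(x))$.

Assumption 1 gives $10\tau\le1/2$, so $\omega_W\le1$. After training, $\hat\phi$ is a deterministic function of $x$ and is never empty.

### 3.3. Relation with Earlier Methods

The number of wrong labels is $|\phi(X)|-1+1\{Y\notin\phi(X)\}$. The size term involves all $k$ margins but no label. Putting the test input into the objective controls this term by symmetry, without uniform convergence. The remaining term involves one margin and has uniform error of order $\theta$.

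The further factor $1/k$ comes from a dichotomy. If a competitor often reports several labels, thinning gains enough to cancel the error of order $\theta$. If it nearly always reports one label, the sum-to-zero relation forces that label to have a margin of order $k$. The flat link then loses little coverage and has uniform error of order $\theta/k+n^{-1/2}$.

Several ingredients are borrowed. Liang, Zhu, and Barber (2024) include the test input in a size criterion for conformal model selection. The averaging in Step 5 and its two-martingale analysis are due to Aden-Ali et al. (2023). Kalan, Deng, and Hamidi (2026) restore exact coverage by random acceptance, as in Step 2, and use paired points in their lower bound.

## 4. Theoretical Studies

We first give an oracle inequality, then the minimax rates, and finally the rate for estimators within the ball. Unless stated otherwise, $C$ is a sufficiently large absolute constant.

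### 4.1. Finite-Sample Bounds on Noncoverage and Ambiguity

Define $\nu_j(f,\varepsilon)=\mathsf E_j\{1-T(-u_j)\}$. Pointwise comparison of the losses gives

$$\nu_j(f,\varepsilon)\le\min\{\mathsf P_j(u_j<0),\ \tfrac12\mathsf E_jH(u_j)\}.\tag{3}$$

For Version I, put

$$D_n=C\Big(\theta+\sqrt{\frac\ell n}\Big),\qquad\delta_j(f)=C\Big\{\frac{b_j(f)+\sqrt L}{\sqrt{n_j}}+\theta\sqrt\ell\Big\}.$$

For Version II, put

$$D_n=C\Big(\frac\theta k+\sqrt{\frac\ell n}\Big),\qquad\delta_j(f)=C\Big\{\frac{b_j(f)+\sqrt L}{\sqrt{n_j}}+\frac{\theta\sqrt\ell}{\pi_j}\Big\}.$$

**Theorem 1.** Under Assumption 1, either version satisfies the following with probability at least $1-\zeta$ over the data and the draws made in training.

(i) $N_j(\hat\phi)\le\alpha_j$ for all $j$.

(ii) The ambiguity obeys

$$\bar R(\hat\phi)\le\inf_{f\in\mathcal H_K(s),\,\varepsilon\ge0}\Big\{R_T(f,\varepsilon)+2\sum_{j=1}^k\frac{(\nu_j(f,\varepsilon)+\delta_j(f)-\alpha_j)_+}{\alpha_j}\Big\}+D_n.$$

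To compare this with (2), note that any classifier $\phi$ can be coded by a measurable function $f_\phi$. Given $\varepsilon\ge1$, take $g_j=-(1+\varepsilon)$ for $j\notin\phi$ and $g_j=(1+\varepsilon)(k-|\phi|)/|\phi|$ for $j\in\phi$. Then $(f_\phi,\varepsilon)$ predicts $\phi$, and

$$R_T(f_\phi,\varepsilon)=\bar R(\phi),\qquad\mathsf E_jH(u_j)=2N_j(\phi).\tag{4}$$

Let $\bar\delta_j$ be $\delta_j(f)$ with $b$ in place of $b_j(f)$. The next result follows from Theorem 1, (3) and (4).

**Corollary 1.** Suppose $\alpha_j\ge4\bar\delta_j$ for all $j$. Each of the following holds with probability at least $1-\zeta$.

(a) $N_j(\hat\phi)\le\alpha_j$ for all $j$, and
$$\bar R(\hat\phi)\le\min\{R_H(0),R_0(\bar\delta)\}+D_n.$$

(b) If the algorithm is run at levels $\alpha_j/2$ and $\varepsilon\ge1$, then $\hat f=f_{\hat\phi}$ satisfies every hinge constraint $\mathsf E_jH(u_j)\le\alpha_j$, and
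$$R_T(\hat f,\varepsilon)\le R_H(2\bar\delta)+D_n.$$

For balanced classes, Version II has $\bar\delta_j\lesssim k\theta\sqrt\ell$. Up to a constant, its sample size condition therefore holds whenever (2) is nonvacuous. When $sr\ge k^2$, it improves the remainder in (2) by a factor of order at least $k^{5/2}$. For arbitrary class proportions, Version I applies whenever (2) is nonvacuous, again up to a constant, and gains a factor of order at least $k^{3/2}$.

Part (a) removes the tightening from the hinge benchmark. Part (b) shows that the faster rate persists when the estimator must satisfy the hinge constraints itself.

### 4.2. Minimax Rates

Let $n_j=n/k$, $\alpha_j=\alpha$ and $\Delta_j=\Delta$. For a benchmark $R^\circ$, let $\mathcal E(R^\circ)$ be the infimum of the numbers $D$ with the following property. For every kernel bounded by $r$, some learning rule achieves

$$\max_jN_j(\hat\phi)\le\alpha\quad\text{and}\quad\bar R(\hat\phi)\le R^\circ+D$$

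with probability at least $1-\zeta$ under every distribution. The rule may randomize, including at prediction time.

**Theorem 2.** Fix $\alpha\le1/5$ and $\zeta\le1/4$. There are constants $c_1,C_1>0$ such that the following hold whenever $sr\ge10k^3$ and $k\theta\le c_1$.

(a) $\mathcal E(R_H(\Delta))\asymp\theta/k$ for $0\le\Delta\le\alpha/2$.

(b) $\mathcal E(R_0(\Delta))\asymp\theta/k$ for $C_1k\theta\le\Delta\le\alpha/2$.

(c) $\mathcal E(R_0(\Delta))\asymp k\theta^2/\max(\theta,\Delta)$ for $0\le\Delta\le c_1\sqrt k\,\theta$.

All constants depend only on $\alpha$ and $\zeta$. Version II attains (a) and (b), and Version I attains (c).

**Remark 1.** The order $k^3$ is the least at which the ball can separate the classes. If $R_T(f,\varepsilon)=0$, then each $g_j$ reaches $k-1$ somewhere, which forces $sr\ge(k-1)^3$. At $sr=10k^3$, the bound (2) has order $k^3\sqrt{\log k/n}$, whereas the minimax rate is $\sqrt{k/n}$.

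### 4.3. Estimators Confined to the Norm Ball

The original SSVM also satisfies a better bound than (2). However, reaching the minimax rate requires leaving $\mathcal H_K(s)$.

**Theorem 3.** (a) Fix $\varepsilon\ge0$ and run the SSVM with $\kappa=b(2+\sqrt{2L})$. With probability at least $1-\zeta$, every solution $\hat f$ lies in $\mathcal F(0)$ and satisfies

$$R_T(\hat f,\varepsilon)\le\inf_{f\in\mathcal F(2\kappa)}R_T(f,\varepsilon)+(3+\sqrt\ell)\sqrt k\,\theta.$$

(b) Suppose the classes are balanced, $\alpha_j=\alpha$, $sr\ge10k^3$ and $\theta\le1$. There is a kernel bounded by $r$ for which every rule returning $\hat f\in\mathcal H_K(s)$ and $\hat\varepsilon\ge0$ has, under some distribution,

$$R_T(\hat f,\hat\varepsilon)\ge R_H(\alpha/2)+\frac{\alpha}{2304}\sqrt k\,\theta$$

with probability at least $1/2$. The competitor may be taken with threshold zero.

## 5. Conclusion

For balanced classes and a ball large enough to separate them, the factor $k^{3/2}$ in the guarantee of WQ can be replaced by $k^{-1}$, and no smaller order is possible. Within the ball, the best factor is $k^{1/2}$.

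These results are statistical. Like (2), they assume that a nonconvex problem is solved globally. Algorithm 1 solves $M$ such problems for each test input, and its constants are conservative. We claim no computational efficiency and report no experiments. We have not determined the minimax rate for strongly unbalanced classes, its sharp dependence on $\alpha$ and $\zeta$, or the rate against $R_0(\Delta)$ for $\sqrt k\,\theta\ll\Delta\ll k\theta$.

## Supplementary Materials

We use the Chernoff, bounded differences, symmetrization and contraction inequalities in their standard forms (Boucheron, Lugosi, and Massart 2013). Throughout, $\operatorname{av}$ denotes the average over $t=M+1,\dots,2M$.

### S1. Three Lemmas

**Lemma 1.** Fix $f\in\mathcal H_K(s)$, $\varepsilon\ge0$ and $x$. Put $p_j=\chi_0(u_j(x))$, $q_j=\chi_1(u_j(x))$ and $e=\sum_jp_j-1$. Then $e\ge0$, and:

(a) $k\le3b(1+e)$.

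(b) $0\le p_j-q_j\le e$ for every $j$.

(c) $(\sum_jq_j-1)_++1-q_y\le\sum_{j\ne y}p_j$ for every $y$. Equality holds with $p$ in place of $q$.

*Proof.* Some $u_j$ is nonnegative, so $e\ge0$. At most $1+e$ of the $g_j(x)$ are positive. By (1) and Cauchy–Schwarz,

$$k-(1+e)\le\sum_j(-g_j)_+=\sum_j(g_j)_+\le b\sqrt{2(1+e)}.$$

This proves (a).

Parts (b) and (c) are immediate for $k\le3$, so let $k\ge4$. Since $q_j>0$ implies $p_j=1$, we have $q_j\le p_j$. If $\sum_jq_j\ge1$, then $\sum_j(p_j-q_j)\le e$, and the left side of (c) is $\sum_{j\ne y}q_j$. Both claims follow.

If $\sum_jq_j<1$, then $\sum_j(u_j)_+<k/2$. Since $\sum_ju_j\ge0$,

$$k-(1+e)\le\sum_j(-u_j)_+\le\sum_j(u_j)_+<k/2.$$

Thus $e>1$, which gives (b). The left side of (c) is at most 1 and the right side is at least $e$. ∎

**Lemma 2.** Let $P_m$ be the empirical measure of $m$ independent draws from a distribution $P$ on the unit ball of a separable Hilbert space. There is a random variable $V\ge0$ with $\mathsf Ee^{V^2}\le2$ such that, for all $v$ and all real $c$,

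$$\sqrt m\,\big|(P_m-P)[\langle v,\cdot\rangle+c]\big|\le13(\|v\|+1)+V.$$

*Proof.* For an integer $i\ge1$, let $G_i$ be the supremum of the left side over $\|v\|\le i$ and $c$. We may restrict to $|c|\le i+1$, since otherwise the function is constant. Symmetrization and contraction give $\mathsf EG_i\le4(2i+1)\le12i$.

Put $V=\sup_i(G_i-13i)_+$. By bounded differences,

$$\Pr(V>y)\le\sum_{i\ge1}e^{-2(i+y)^2}\le e^{-2y^2}.$$

Hence $\mathsf Ee^{V^2}\le2$. Now take $i=\lfloor\|v\|\rfloor+1$. ∎

By Jensen's inequality, any average of such variables $V$ exceeds $\sqrt y$ with probability at most $2e^{-y}$, whatever their dependence.

The next lemma is a form of the argument of Aden-Ali et al. (2023).

**Lemma 3.** Let $Z_1,\dots,Z_{2M}$ be independent with law $\mathsf P$. Let $F(z;W)\in[0,c]$ be a measurable function of a labeled point and a multiset of inputs. Put

$$O_t=\int F((x,y);W_{t-1}\cup\{x\})\,d\mathsf P(x,y),\qquad I_t=\frac1t\sum_{i\le t}F(Z_i;W_t).$$

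For $\lambda,v>0$, with probability at least $1-e^{-v}$,

$$\operatorname{av}O_t\le(1+\lambda)\Big(\operatorname{av}I_t+\frac{2cv}{M\lambda}\Big).$$

The same statement holds with $O$ and $I$ exchanged.

*Proof.* Scale so that $c=1$. By convexity, a variable $\xi\in[0,1]$ with mean $\mu$ satisfies

$$\mathsf E(1+\lambda)^\xi\le e^{\lambda\mu},\qquad\mathsf E(1+\lambda)^{-\xi}\le e^{-\lambda\mu/(1+\lambda)}.$$

Let $\xi_t=F(Z_t;W_t)$. Its conditional mean given $Z_1,\dots,Z_{t-1}$ is $O_t$. Its conditional mean given the unordered collection $\{Z_1,\dots,Z_t\}$ and the later points is $I_t$. The second conditioning determines $\xi_{t'}$ and $I_{t'}$ for all $t'>t$. Successive conditioning in the two directions gives

$$\mathsf E\prod_t(1+\lambda)^{-\xi_t}e^{\lambda O_t/(1+\lambda)}\le1,\qquad\mathsf E\prod_t(1+\lambda)^{\xi_t}e^{-\lambda I_t}\le1.$$

By Cauchy–Schwarz,

$$\mathsf E\exp\Big\{\frac{M\lambda}2\Big(\frac{\operatorname{av}O_t}{1+\lambda}-\operatorname{av}I_t\Big)\Big\}\le1.$$

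Markov's inequality proves the claim. Exchanging the two conditionings proves the other statement. ∎

### S2. Proof of Theorem 1

Put $\rho=\sqrt{\ell/M}$ and $\rho_j=\sqrt{L/n_j}$. Assumption 1 gives

$$n_j\ge600^2L,\qquad M\ge n/7,\qquad\tau\le1/20,\qquad\psi\le1/4.$$

Extend the sample from each class to an infinite independent sequence. Then $Z_1,\dots,Z_{3M}$ are independent with law $\mathsf P$. The extension of class $j$ is used with probability at most $e^{-n_j/6}\le e^{-L}$, so we may analyze the extended procedure. Lemma 3 is always applied conditionally on $S$.

Write $h_t=h_{W_t}$ and $\omega_t=\omega_{W_t}$. Let $\nu(h)$ and $\nu_j(h)$ be the population versions of $\hat\nu(h)$ and $\hat\nu_j(h)$.

Thinning a set of size $i$ removes a given member with probability $1-1/i\le(i-1)/2$. Hence, for $h=h_W$,

$$\mathsf E|\Gamma_W(x)|-1=(1-\omega_W)e_h(x),\tag{5}$$

$$\Pr\{y\notin\Gamma_W(x)\}\le a_y(h)\{1-\chi(u_y(x))\}+\omega_W\min\{1,e_h(x)/2\}.\tag{6}$$

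**Step 1: Coverage.** Let $m_j$ count class $j$ in $S$, and let $m_{jt}$ count it among $Z_1,\dots,Z_t$. Chernoff's inequality gives $m_j\ge n_j/14$ except with probability $e^{-L}$.

A martingale with increments at most 1 and total conditional variance at most $v$ ever exceeds $\sqrt{2vL}+2L/3$ with probability at most $e^{-L}$ (Freedman 1975). Here $v\le n_j/3$. Thus, except with probability $e^{-L}$, we have $m_{jt}-t\pi_j\le\sqrt{n_jL}$ for all $t\le2M$. For $M<t\le2M$ this gives

$$\frac{m_{jt}}{t\pi_j}\le1+7\rho_j\le2,\qquad\frac{\sqrt{m_{jt}}}{t\pi_j}\le\frac4{\sqrt{n_j}}.$$

Conditionally on the labels, apply Lemma 2 to the features $K(X,\cdot)/\sqrt r$ of class $j$, in $S$ and in each prefix. Call the resulting variables $V_j$ and $V_{jt}$, with $V_{jt}=0$ if $m_{jt}=0$. Except with probability $4e^{-L}$, both $V_j$ and $\operatorname{av}V_{jt}$ are at most $\sqrt L$. In particular, for every candidate,

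$$|\hat\nu_j(h)-\nu_j(h)|\le\frac{52\,b_j(f)}{\sqrt{n_j}}+56\rho_j.\tag{7}$$

Take $F((x,y);W)=1\{y=j\}\Pr\{j\notin\Gamma_W(x)\}$. In the next display, $a_j,b_j,\nu_j,\hat\nu_j$ are evaluated at $h_t$. By (6) and (7),

$$\begin{aligned}
\frac{I_t}{\pi_j}&\le(1+7\rho_j)(a_j\nu_j+10\tau)+\frac{4a_j\{13(b_j+1)+V_{jt}\}}{\sqrt{n_j}}+\frac\psi{2\pi_j}\\
&\le a_j\Big(\hat\nu_j+\frac{104\,b_j}{\sqrt{n_j}}\Big)+10\tau+\frac\psi{\pi_j}+119\rho_j+\frac{4V_{jt}}{\sqrt{n_j}}.
\end{aligned}$$

The first term in the last line is at most $\alpha_j'$. Therefore $\operatorname{av}I_t/\pi_j\le\alpha_j-177\rho_j$. Lemma 3 with $\lambda=\rho_j$ gives, except with probability $e^{-L}$,

$$\mathsf E_j(1-\hat p_j)\le(1+\rho_j)(\alpha_j-163\rho_j)\le\alpha_j-162\rho_j.\tag{8}$$

**Step 2: A competing candidate.** The expression in braces in (ii) is continuous in $(f,\varepsilon)$. Fix a nonrandom pair in the dense subset that comes within $1/n$ of its infimum. Let $e(x)$ be as in Lemma 1 for this pair, and put $e_0=\mathsf Ee(X)$.

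*Case A: $\psi=0$ or $e_0>8\psi+\tau$.* Let $h^*$ be this pair with the steep link. It is always admissible if $\psi=0$.

If $\psi>0$, Lemma 1(a) gives $e_0/k\ge\tau/\{3b(1+\tau)\}\ge\rho/2$. The average of $e$ over $W_M$ is then at least $e_0/2$, except with probability

$$e^{-Me_0/(8k)}\le e^{-M\rho/16}\le e^{-\ell}.$$

Since $e_{h^*}\ge e\ge0$, we get $e_{W_t}(h^*)\ge e_0/4\ge2\psi$ for every $M<t\le2M$. Thus $h^*$ is admissible for all these $t$.

*Case B: $\psi>0$ and $e_0\le8\psi+\tau$.* Let $h^*$ be this pair with the flat link, which is always admissible. Lemma 1(b) gives

$$\nu_j(h^*)\le\nu_j(f,\varepsilon)+(8\psi+\tau)/\pi_j.$$

In both cases, (7) and the definitions of $\alpha_j'$ and $\delta_j$ give

$$\hat\nu_j(h^*)+300\,b_j(f)/\sqrt{n_j}-\alpha_j'\le\nu_j(f,\varepsilon)+\delta_j(f)-\alpha_j.$$

Put $e^*=\mathsf Ee_{h^*}(X)$, with $S$ fixed. Since $p_j^{h^*}\le\chi(u_j)+1-a_j(h^*)$, Lemma 1(c) and Assumption 1 yield

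$$\begin{aligned}
e^*+\nu(h^*)&\le R_T(f,\varepsilon)+\sum_j\{1-a_j(h^*)\}\\
&\le R_T(f,\varepsilon)+2\sum_j\frac{(\nu_j(f,\varepsilon)+\delta_j(f)-\alpha_j)_+}{\alpha_j}.
\end{aligned}\tag{9}$$

Let $\beta=2k\ell/(M\tau)$. Lemma 1(a) gives $\beta\le2\rho(1+e_0)$. We have $e_0\le e^*$ in Case A and $e_0\le3$ in Case B. Hence

$$\beta\le8\rho+2\rho e^*.\tag{10}$$

**Step 3: Ambiguity.** Let $\nu^{(t)}(h)$ be the average of $1-\chi(u_{Y_i}(X_i))$ over $i\le t$. The margin $g_y(x)$ is the inner product of $\sqrt r f$ with $K(x,\cdot)w_y/\sqrt r$, a vector of norm at most 1 in $\mathcal H_K^{k-1}$. Apply Lemma 2 to these vectors, in $S$ and in each prefix, obtaining $V$ and $V_t$. Except with probability $4e^{-\ell}$, both $V$ and $\operatorname{av}V_t$ are at most $\sqrt\ell$.

Let $\Lambda_h$ be the Lipschitz constant of the link. It equals 1 for steep candidates and is at most $\min(1,4/k)$ for flat ones. Put $\gamma=70\theta$ in Version I and $\gamma=280\theta/k$ in Version II. Every candidate satisfies

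$$26\Lambda_hb/\sqrt M-\psi_h/4\le\gamma.$$

Consequently, for all $h$ and $t$,

$$\nu^{(t)}(h)-\psi_h/4\le\hat\nu(h)+\gamma+(26+V+V_t)/\sqrt M,\tag{11}$$

$$\hat\nu(h)-\psi_h/4\le\nu(h)+\gamma+14\rho.\tag{12}$$

Apply Lemma 3 with $v=\ell$ three times. Use $\lambda=\tau$ for the left side of (5), $\lambda=\rho$ for the left side of (6), and the exchanged form with $\lambda=\tau$ for $e_{h^*}$. Except with probability $3e^{-\ell}$,

$$\begin{aligned}
\mathsf E\sum_j\hat p_j(X)-1&\le(1+\tau)\big\{\operatorname{av}(1-\omega_t)e_{W_t}(h_t)+\beta\big\},\\
\mathsf E\{1-\hat p_Y(X)\}&\le\operatorname{av}\big\{\nu^{(t)}(h_t)+\omega_te_{W_t}(h_t)/2\big\}+5\rho,\\
\operatorname{av}e_{W_t}(h^*)&\le(1+\tau)(e^*+\beta).
\end{aligned}$$

Add the first two inequalities. Use $(1+\tau)(1-\omega_t)+\omega_t/2\le1+\tau-\omega_t/2$, the definition of $\omega_t$, and (11). This gives

$$\begin{aligned}
\mathsf E\sum_{j\ne Y}\hat p_j(X)&\le\operatorname{av}\big\{(1-4\tau)e_{W_t}(h_t)+\nu^{(t)}(h_t)-\psi_{h_t}/2\big\}+2\beta+5\rho\\
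&\le\operatorname{av}J_{W_t}(h_t)+\gamma+2\beta+C\rho.
\end{aligned}$$

Since $h^*$ is admissible, $J_{W_t}(h_t)\le J_{W_t}(h^*)+1/n$. The third application of Lemma 3 and (12) give

$$\operatorname{av}J_{W_t}(h^*)\le(1-3\tau)e^*+\beta+\nu(h^*)+\gamma+14\rho.$$

By (10), $3\beta-3\tau e^*\le24\rho$. Therefore

$$\mathsf E\sum_{j\ne Y}\hat p_j(X)\le e^*+\nu(h^*)+2\gamma+C\rho.\tag{13}$$

**Step 4: Fixing the randomness.** Given $Z_1,\dots,Z_{3M}$, the difference $G=N_j(\hat\phi)-\mathsf E_j(1-\hat p_j)$ is a sum of independent centered terms, one for each interval in Step 6 of the algorithm. Each term is bounded in absolute value by the $\mathsf P_j$-mass of its interval.

These intervals refine the $m=m_j+1$ intervals cut by class $j$ alone. Denote the masses of the latter by $d_1,\dots,d_m$. Since $\cosh x\cosh y\le\cosh(x+y)$ for $x,y\ge0$, the conditional mean of $e^{\lambda G}$ is at most $\prod_i\cosh(\lambda d_i)$.

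Given the labels, $(d_i)$ has the law of $(E_i/\Sigma)$, where the $E_i$ are independent standard exponentials and $\Sigma=\sum_iE_i$. The sum $\Sigma$ is independent of these ratios and has mean $m$. By Jensen's inequality, for $0\le\lambda\le m/2$,

$$\mathsf Ee^{\lambda G}\le\mathsf E\prod_i\cosh(\lambda E_i/m)=(1-\lambda^2/m^2)^{-m}\le e^{2\lambda^2/m}.$$

On the event $m_j\ge n_j/14$, take $\lambda=\sqrt{mL}$. Then $G\le3\sqrt{L/m}\le12\rho_j$ except with probability $e^{-L}$. Together with (8), this proves (i).

For fixed $(x,y)$, the number of wrong labels varies by at most 2 as $U(x)$ varies. The same argument, applied to all of $S$ and the marginal law of $X$, gives

$$\bar R(\hat\phi)\le\mathsf E\sum_{j\ne Y}\hat p_j(X)+6\rho$$

except with probability $e^{-\ell}$. Together with (9) and (13), this proves (ii). The exceptional probabilities sum to at most $9ke^{-L}+9e^{-\ell}<\zeta$. ∎

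### S3. Proof of Theorem 2

**Upper bounds.** In the stated range, $n^{-1/2}\le\theta/k$ and $\bar\delta_j\lesssim k\theta$. For small $c_1$ and large $C_1$, Corollary 1(a) gives (a) and (b).

For (c), use Version I. By (1) and $kL\lesssim sr$, we have $\sum_j\delta_j(f)^2\lesssim k\theta^2$. Therefore

$$\sum_j(\delta_j(f)-\Delta)_+\le\min\Big\{\Big(k\sum_j\delta_j(f)^2\Big)^{1/2},\ \frac{\sum_j\delta_j(f)^2}{4\Delta}\Big\}\lesssim\frac{k\theta^2}{\max(\theta,\Delta)}.$$

The remainder $D_n\lesssim\theta$ is of no larger order. Now apply Theorem 1 and (3).

**Common setting for the lower bounds.** Split $[0,1)$ into countably many intervals, called cells. All distributions below are uniform within cells. Let $K_0(x,x')$ equal $r/2$ when $x$ and $x'$ share a cell, and zero otherwise.

Write $g(c)=(g_j(c))_j$ for the margins on cell $c$, and $|\cdot|$ for the Euclidean norm. Under $K_0$, margins that sum to zero come from $\mathcal H_K(s)$ if $\sum_c|g(c)|^2\le sr/2$, and only if $\sum_c|g(c)|^2\le sr$. Under $K_0+r/2$, margins $g(c)=v_0+v_c$ that sum to zero come from $\mathcal H_K(s)$ if $|v_0|^2+\sum_c|v_c|^2\le sr/2$.

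All competitors below use $\varepsilon=0$. With $\mathbf e_j$ the $j$th coordinate vector, the margins $k\mathbf e_j-\mathbf 1$ code the singleton $\{j\}$.

For a classifier, let $p_j(c)$ be the probability that it reports $j$ on cell $c$. Put $Q_j(c)=\mathsf P(X\in c,Y\ne j)$. Then

$$\sum_jp_j(c)\ge1,\qquad\bar R=\sum_{c,j}Q_j(c)p_j(c).$$

Both constructions have $q$ *hard* classes. Hard class $j$ has $d$ pairs of cells, and gives the two cells of pair $i$ the masses $\mu(1\pm\eta\sigma_{ji})/d$. Here $\sigma_{ji}=\pm1$ is unknown, $\mu\le4/15$, $\eta\le1/4$, and

$$d=\lceil16\eta^2n/k\rceil.$$

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of

$$\frac nk\,\frac{2\mu\eta}d\log\frac{1+\eta}{1-\eta}\le\frac18.$$

The total variation distance is therefore at most $1/4$.

Let $z_{ji}\in[-1,1]$ be the learner's $p_j$ on the plus cell minus its $p_j$ on the minus cell, and put

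$$A=\frac1{qd}\sum_{j,i}(1-\sigma_{ji}z_{ji})\in[0,2].$$

As in Assouad's lemma (Tsybakov 2009), each summand has mean at least $3/4$ under uniform signs. Hence, for some choice of signs,

$$\Pr(A\ge1/4)\ge2/7>\zeta.\tag{14}$$

**Lower bounds in (a) and (b).** Both benchmarks are at most $R_H(\alpha/2)$, so it suffices to treat that one. Use $K_0$, and set

$$q=\lfloor k/2\rfloor,\qquad\mu=\alpha/4,\qquad\eta=\theta/(8k).$$

Give each hard class $j\le q$ its own $d$ pairs of cells. Its partner class $j+q$ puts mass $\mu/d$ on each of these $2d$ cells. Every class puts its remaining mass on a private cell.

The competitor reports the most probable class on each occupied cell. Its hinge risks are at most $2\mu=\alpha/2$, and

$$\sum_c|g(c)|^2\le k^3(1+d)\le2k^3+sr/4\le sr/2.$$

Its T-ambiguity equals its ambiguity, and it incurs no loss on private cells.

On a paired cell with most probable class $j$, every $l\ne j$ has $Q_l(c)\ge Q_j(c)+\mu\eta/(kd)$. Since $\sum_lp_l(c)\ge1$, the learner's excess on this cell is at least $\mu\eta(kd)^{-1}\sum_{l\ne j}p_l(c)$. On a whole pair it is therefore at least $\mu\eta(1-\sigma_{ji}z_{ji})/(kd)$, where $j$ now denotes the hard class. On the event in (14), the total excess is at least

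$$\frac{q\mu\eta}{4k}\ge\frac{\alpha\theta}{384k}.$$

**Lower bound in (c).** Use $K_0+r/2$, and set

$$a=\alpha-\Delta,\quad\eta=\max\Big\{\frac\theta8,\frac{128\Delta}{\alpha^2}\Big\},\quad q=\Big\lfloor\frac{k\theta^2}{128\eta^2}\Big\rfloor,\quad\mu=\frac a{1-\eta}.$$

For small $c_1$, we have $a\ge\alpha/2$, $\eta\le1/4$ and $1\le q\le k/2$. All classes now share the same paired cells $(i,\pm)$. There are also cells $o_1,\dots,o_{k-1}$.

- Hard class $j\le q$ has the masses above on the paired cells and its remaining mass on $o_j$.
- Class $j$ with $q<j<k$ has mass $a/(2d)$ on each paired cell and its remaining mass on $o_j$.
- Class $k$ has mass $(1-a)/(2d)$ on each paired cell and mass $a/(k-1)$ on each $o_j$.

Let $\phi^*$ report $\{j\}$ on $o_j$. On $(i,\pm)$, let it report $k$ and the hard classes with $\sigma_{ji}=\pm1$. Every noncoverage rate of $\phi^*$ equals $a$.

To code $\phi^*$, take $v_0=k\mathbf e_k-\mathbf 1$ and $v_{o_j}=k(\mathbf e_j-\mathbf e_k)$. On a paired cell, let $v_c$ be the sum of $\mathbf e_j-\mathbf e_{j+q}$ over the reported hard classes. Reported labels have $g_j\ge0$ and all others have $g_j\le-1$. Also,

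$$|v_0|^2+\sum_c|v_c|^2\le2k^3+2qd\le2k^3+k+sr/4\le sr/2.$$

Thus $R_0(\Delta)\le\bar R(\phi^*)$.

Define

$$\bar\mu=\frac1k\Big\{(q-1)\mu+\frac{(k-1-q)a+1-a}2\Big\}\le\frac12.$$

Take $\lambda_j=\bar\mu/\mu\le1/\alpha$ for $j\le q$, $\lambda_k=(k-1)/k$, and $\lambda_j=0$ otherwise. With $\gamma_j(c)=Q_j(c)-\lambda_j\mathsf P_j(c)$,

$$\bar R+\sum_j\lambda_jN_j=\sum_j\lambda_j+\sum_{c,j}\gamma_j(c)p_j(c).\tag{15}$$

We check that $\phi^*$ minimizes the right side on every cell.

On $o_j$, we have $\gamma_j\le a/\{k(k-1)\}$. For $l\notin\{j,k\}$, the coefficient $\gamma_l$ is the total mass of the cell, which is at least $a/\{k(k-1)\}$. Finally $\gamma_k=\{\mathsf P_j(o_j)-a\}/k\ge a/k$, because $\mathsf P_j(o_j)\ge7/15\ge2a$. Thus $\{j\}$ is optimal subject to $\sum_lp_l\ge1$.

On a paired cell, $\gamma_j\ge0$ for $q<j<k$. Also $\gamma_k\le0$, because $\mu(1+\eta)\le1/3\le(1-a)/2$. For a hard class,

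$$\gamma_j(i,\pm)=\mp\frac\eta d\Big(\bar\mu\sigma_{ji}-\frac\mu k\sum_{l\le q,\ l\ne j}\sigma_{li}\Big).$$

Since $\bar\mu-(q-1)\mu/k\ge(k-q)a/(2k)\ge\alpha/8$, this coefficient is negative exactly where $\phi^*$ reports $j$. Its magnitude is at least $\alpha\eta/(8d)$.

By (15), any classifier with $\max_jN_j\le\alpha$ therefore satisfies

$$\bar R-\bar R(\phi^*)\ge\frac{q\alpha\eta A}8-\Delta\sum_j\lambda_j\ge q\Big(\frac{\alpha\eta A}8-\frac{2\Delta}\alpha\Big).$$

On the event in (14), the right side is at least

$$\frac{q\alpha\eta}{64}\ge\frac{\alpha k\theta^2}{2^{14}\eta}\gtrsim\frac{k\theta^2}{\max(\theta,\Delta)}.$$

So with probability greater than $\zeta$, the learner either violates coverage or incurs this excess. ∎

### S4. Proof of Theorem 3

**Part (a).** Each one-sided supremum of the deviation between empirical and true hinge risk in class $j$ has mean at most $2b/\sqrt{n_j}$. Its bounded differences are $2b/n_j$. It is therefore at most $\kappa/\sqrt{n_j}$ except with probability $e^{-L}$. Outside these $2k$ events,

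$$\mathcal F(2\kappa)\subset\widehat{\mathcal F}(\kappa)\subset\mathcal F(0).$$

Write $v=\sqrt r g_j$ and $\xi_i=K(X_i,\cdot)/\sqrt r$, where $i$ now indexes the original sample. Let $G_j(v)$ be the true mean minus the empirical mean of $1\{Y\ne j\}T(-u_j(X))$. By (1), for every $\lambda>0$,

$$\sup_{f\in\mathcal H_K(s)}\sum_jG_j(\sqrt r g_j)\le2\lambda b^2+\sum_j\sup_v\{G_j(v)-\lambda\|v\|^2\}.$$

We use contraction with an additive term (Meir and Zhang 2003). For independent uniform signs $\sigma_i$, 1-Lipschitz maps $\varphi_i$, and real functions $c$ and $t_i$, it states that

$$\mathsf E\sup_v\Big\{c(v)+\sum_i\sigma_i\varphi_i(t_i(v))\Big\}\le\mathsf E\sup_v\Big\{c(v)+\sum_i\sigma_it_i(v)\Big\}.$$

After symmetrization, this gives

$$\mathsf E\sup_v\{G_j(v)-\lambda\|v\|^2\}\le\mathsf E\sup_v\Big\{\frac2n\sum_i\sigma_i\langle v,\xi_i\rangle-\lambda\|v\|^2\Big\}\le\frac1{\lambda n}.$$

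Optimizing $\lambda$ bounds the expected supremum over $f$ by $2\sqrt{2k}\,\theta$.

The loss $\sum_{j\ne y}T(-u_j)$ lies in an interval of length $b\sqrt{k/2}$, because $\sum_j(-g_j)_+=\frac12\sum_j|g_j|\le b\sqrt{k/2}$. The supremum therefore exceeds its mean by at most $\frac12\sqrt{k\ell}\,\theta$, except with probability $e^{-\ell}$. The same bound holds for the opposite deviation at a fixed near-minimizer in $\mathcal F(2\kappa)$. Empirical optimality and $2\sqrt2<3$ complete the proof.

**Part (b).** Use $K_0$, and set $\mu=\alpha/4$ and $d=576n$. Form $d$ groups of $d$ cells, and choose one *active* cell uniformly and independently in each group. Every class puts mass $\mu/d$ on each active cell and its remaining mass on a private cell.

The competitor codes the correct singleton on each private cell. On each active cell it gives $\lfloor k/2\rfloor$ labels the margin $-z$ and equally many the margin $z$, where $z=b/(2\sqrt{kd})\le1$. All other margins are zero. Then $\sum_c|g(c)|^2\le k^3+sr/4\le sr/2$, and its hinge risks are at most $2\mu=\alpha/2$. Its T-ambiguity is

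$$\mu\frac{k-1}k\big(k-\lfloor k/2\rfloor z\big).$$

For the learner's margins $\hat g$, we have $T(-\hat u_j)\ge1-(-\hat g_j)_+$. Hence

$$R_T(\hat f,\hat\varepsilon)\ge\mu\frac{k-1}k\Big(k-\frac{\sqrt k}{2d}B\Big),\qquad B=\sum_{c\text{ active}}|\hat g(c)|.$$

Recall that $\sum_c|\hat g(c)|^2\le b^2$. At most $n$ groups are observed, and they contribute at most $b\sqrt n$ to $B$. In an unobserved group, the active cell is still uniform given the data. The unobserved groups therefore contribute at most $d^{-1}\sqrt{d^2}\,b=b$ in conditional expectation.

Thus $\mathsf EB\le2b\sqrt n$. For some choice of active cells, $B\le4b\sqrt n$ with probability at least $1/2$. On that event the excess is at least

$$\frac\mu2\Big(\frac{kz}3-\frac{2b\sqrt{kn}}d\Big)=\frac{\alpha}{2304}\sqrt k\,\theta.\qquad∎$$

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023), "Optimal PAC Bounds Without Uniform Convergence," arXiv:2304.09167.

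Bai, Y., Mei, S., Wang, H., Zhou, Y., and Xiong, C. (2022), "Efficient and Differentiable Conformal Prediction with General Function Classes," arXiv:2202.11091.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Freedman, D. A. (1975), "On Tail Probabilities for Martingales," *The Annals of Probability*, 3, 100–118.

Kalan, M. M., Deng, Y., and Hamidi, S. (2026), "Classification with Abstention Under Class-Conditional Error Constraints," arXiv:2609.22632.

Lei, J. (2014), "Classification with Confidence," *Biometrika*, 101, 755–769.

Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. (2019), "Data-Dependent Generalization Bounds for Multi-Class Classification," *IEEE Transactions on Information Theory*, 65, 2995–3021.

Liang, R., Zhu, W., and Barber, R. F. (2024), "Conformal Prediction after Data-Dependent Model Selection," arXiv:2408.07066.

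Madow, W. G. (1949), "On the Theory of Systematic Sampling, II," *The Annals of Mathematical Statistics*, 20, 333–354.

Meir, R., and Zhang, T. (2003), "Generalization Error Bounds for Bayesian Mixture Algorithms," *Journal of Machine Learning Research*, 4, 839–860.

Rigollet, P., and Tong, X. (2011), "Neyman-Pearson Classification, Convexity and Stochastic Constraints," *Journal of Machine Learning Research*, 12, 2831–2855.

Sadinle, M., Lei, J., and Wasserman, L. (2019), "Least Ambiguous Set-Valued Classifiers with Bounded Error Levels," *Journal of the American Statistical Association*, 114, 223–234.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, W., and Qiao, X. (2022), "Set-Valued Support Vector Machine with Bounded Error Rates," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2022.2089573.

Wang, Z., and Qiao, X. (2023), "Set-Valued Classification with Out-of-Distribution Detection for Many Classes," *Journal of Machine Learning Research*, 24(375), 1–39. Earlier version: arXiv:2209.09963.

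Zhang, C., and Liu, Y. (2014), "Multicategory Angle-Based Large-Margin Classification," *Biometrika*, 101, 625–640.
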